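# Asynchronous Team Optimisation with Measured Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks whether agents minimising a common objective asynchronously can measure their coupling instead of being told it. The estimate of Mathews, Durrant-Whyte and Prokopenko, formed from successive messages, is shown to be unsafe. For every safety factor, their algorithm has a divergent run on a smooth strongly convex problem with three scalar agents. A different measurement, based on random audits of past steps, is proved to work for objectives that are bounded below and have bounded second derivatives. It requires bounded latency, a shared tick counter and a shared random seed, but no coupling constants. Up to explicit remainders, the expected convergence rate and the traffic on each link are governed by the time average of the coupling along the trajectory, rather than its global maximum.**

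## I. Introduction

This paper concerns teams of agents that refine their own decisions by gradient steps while holding outdated copies of each other's decisions. For this partially asynchronous model [2], Mathews, Durrant-Whyte and Prokopenko [1] bound each agent's step size in terms of the delays and the inter-agent coupling, defined as the largest cross derivative of the objective. Ubl and Hale [3] prove a condition of the same form.

The coupling is rarely known, and its global maximum may far exceed anything the team encounters. The practical algorithm of [1] therefore estimates it from successive messages, and uses the estimates to set both step sizes and communication rates. No guarantee is given for that algorithm. This raises a question: *can a team safely run on measured coupling, and pay only for the coupling it actually meets?*

Existing adaptive methods address parts of this question. Curvature estimates are used in centralised methods [4], [5] and in synchronous consensus optimisation [6]. Asynchronous and block methods of AdaGrad type [7], [8] avoid Lipschitz constants by accumulating gradients, but do not measure coupling. Delay-adaptive steps [9] and lazy communication [10] have been analysed with known smoothness constants. None of these appears to give a rate, or a message count for each link, in terms of the coupling along the trajectory.

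There are two contributions. (i) The estimate of [1] is shown to fail in two ways. On quadratics without latency, its exact stability threshold is the one obtained by ignoring the inter-agent coupling altogether. With latency, it can miss the relevant curvature forever. (ii) An algorithm is given that needs no coupling constants, and whose rate and traffic have the form suggested by [1] with each maximum replaced by a time average.

The algorithm borrows from online learning of step sizes [11], gradient evaluation at a random point of a step [12], randomised truncation of telescoping sums [13], and the be-the-leader argument [14].

Section II defines the problem and Section III gives the negative results. Section IV presents the algorithm and its guarantees, which are proved in Section V. Section VI concludes.

## II. The Team Decision Problem

Each of $p$ agents controls a decision $\mathbf v_i\in\mathcal V_i\subseteq\Re^{d_i}$. The team minimises $J$ over $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_p$.

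*Assumption 1 (Decisions):* Each $\mathcal V_i$ is nonempty, closed and convex.

*Assumption 2 (Objective):* $J$ is twice continuously differentiable and bounded below on $\mathcal V$. The couplings $K_{ij}=\sup_{\mathcal V}\|\nabla^2_{ij}J\|$ are finite.

Convexity of $J$ is assumed only where stated. Write $\Delta=J(\mathbf v(0))-\inf_{\mathcal V}J$.

### A. Asynchronous Operation

Time is counted in ticks $l=0,1,\dots$, and agent $i$ updates at the ticks in a set $T_i^U$. Its copy ${}^i\mathbf v(l)$ of the team decision has blocks $\mathbf v_j(l-a_{ij}(l))$, the newest it has received, with $a_{ii}=0$. The agent can evaluate $\nabla_iJ$, and its local gradient is $\mathbf g_i(l)=\nabla_iJ({}^i\mathbf v(l))$.

*Assumption 3 (Latency):* A message sent from $i$ to $j$ at tick $l$ is usable by tick $l+D_{ij}$, where $D_{ij}\le D$ are integers. The update sets and latencies are independent of the team's random choices.

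### B. Known Coupling

With identity scaling, the method of [1] takes projected steps $-\gamma_i\mathbf g_i$, where $\beta\in(0,2)$ and

$$\gamma_i=\frac{\beta}{W_i},\qquad W_i=K_{ii}+\sum_{j\ne i}K_{ij}(1+B_{ij}+B_{ji}).\tag{1}$$

Messages are sent at rate $C_{ij}=\eta\sqrt{K_{ij}}$. At one update per tick, the age bound is taken as $B_{ij}=1/C_{ij}+D_{ij}$, giving

$$W_i=K_{ii}+\sum_{j\ne i}\Big[K_{ij}(1+D_{ij}+D_{ji})+\frac2\eta\sqrt{K_{ij}}\Big].\tag{2}$$

For an unconstrained problem with $\beta=1$ and updates at every tick, the descent inequality in [3, Appendix I] yields

$$\sum_i\frac1{W_i}\cdot\frac1T\sum_{l<T}\|\mathbf g_i(l)\|^2\le\frac{2\Delta}{T}.\tag{3}$$

This rate, at about $\eta T\sqrt{K_{ij}}$ messages per link, is the benchmark.

## III. Coupling Estimation from Messages

Let $\mathbf e_i$ be agent $i$'s unit update direction. Let $\mathbf d_j$ be the difference between the last two decisions received from $j$, placed in block $j$. The practical algorithm of [1] substitutes

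$$\hat K_{ij}=\frac{\big|\mathbf e_i^T\big(\nabla_iJ({}^i\mathbf v)-\nabla_iJ({}^i\mathbf v-\mathbf d_j)\big)\big|}{\|\mathbf d_j\|},\qquad \hat K_{ii}=\mathbf e_i^T\nabla_{ii}^2J({}^i\mathbf v)\,\mathbf e_i\tag{4}$$

into (1) and the communication rates. An unavailable estimate is set to zero. Both results of this section concern unconstrained problems.

### A. Measuring in the Wrong Direction

*Theorem 1 (Quadratic Threshold):* Let $p\ge2$ agents update and transmit at every tick with zero latency, using (1) with the estimates (4). If $0<\beta<2/p$, the iteration converges on every strongly convex quadratic. If $\beta>2/p$, it diverges from some initial point on a strongly convex quadratic with all $d_i=2$.

*Proof:* Convexity gives $\mathbf s^T\nabla^2J\,\mathbf s\le p\sum_i\mathbf s_i^T\nabla_{ii}^2J\,\mathbf s_i$. Since $\gamma_i\le\beta/\hat K_{ii}$, each tick lowers $J$ by at least $(1-p\beta/2)\sum_i\gamma_i\|\mathbf g_i\|^2$. The estimates are bounded above, so the step sizes are bounded below. This proves the first claim.

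For $\beta>2/p$, choose $t\in(1/(p\beta),1/2)$. For large $N$, put $t'=N+1-t$ and $\mathbf M=\operatorname{diag}(1,N)$. Let $\mathbf e$ and $\mathbf f$ be unit vectors along $(1,N^{-3/4})$ and $(\mathbf M-t\mathbf I)\mathbf e$. Define a symmetric matrix $\mathbf P$ by

$$\mathbf e^T\mathbf P\mathbf e=\beta t,\qquad \mathbf f^T\mathbf P\mathbf f=\beta t',\qquad \mathbf e^T\mathbf P\mathbf f=\mathbf e^T\mathbf M\mathbf f.$$

Let $J$ be the quadratic form whose Hessian has diagonal blocks $\mathbf P$ and off-diagonal blocks $\mathbf Q=(\mathbf M-\mathbf P)/(p-1)$.

The Hessian acts as $\mathbf M$ on vectors with equal blocks, and as $(p\mathbf P-\mathbf M)/(p-1)$ on vectors whose blocks sum to zero. In the basis $(\mathbf e,\mathbf f/\sqrt N)$, the forms $\mathbf M$ and $\mathbf P$ tend to $\mathbf I$ and $\operatorname{diag}(\beta t,\beta)$ as $N\to\infty$. Since $p\beta t>1$, the Hessian is positive definite for large $N$.

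Start every agent at $\mathbf M^{-1}\mathbf e$. The decisions remain equal, and a step of size $\gamma$ multiplies each gradient by $\mathbf I-\gamma\mathbf M$. Now $\mathbf e^T\mathbf Q\mathbf f=0$ and

$$(\mathbf I-\mathbf M/t')(\mathbf I-\mathbf M/t)=\big(1-N/(tt')\big)\mathbf I.$$

By induction, the directions alternate between $\pm\mathbf e$ and $\pm\mathbf f$, all inter-agent estimates vanish, and the step sizes alternate between $1/t$ and $1/t'$. As $N/(tt')\to1/t>2$, the gradients grow geometrically for large $N$. ∎

Thus the value $\beta=1.5$ used in [1] can fail with two agents and a constant Hessian.

### B. Measuring in the Wrong Place

One might respond by lowering $\beta$, using exact second derivatives, or retaining the largest estimate seen. None of these is sufficient.

*Theorem 2 (Hidden Coupling):* Consider three scalar agents, indexed modulo 3, that update and transmit at every tick. Let the latency be 10 from agent $i+1$ to agent $i$, and zero otherwise. For every constant step size $\gamma>0$, there are a $C^\infty$ strongly convex $J$ with bounded Hessian and an initial state, including messages in transit, such that $J(\mathbf v(l))\to\infty$ while at every tick

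$$\hat K_{ii}=23.5,\qquad \hat K_{ij}=12.5\quad(j\ne i).$$

These are also the exact values of $|\nabla_{ij}^2J|$ throughout the box spanned by agent $i$'s last two copies.

*Proof:* Put $\sigma=v_1+v_2+v_3$, $\ \ell_i=-v_i-2v_{i+1}+3v_{i+2}$ and $P=\sum_k(v_k-v_{k+1})^2$. Define

$$F_i=\tfrac14\sigma^2+\sigma\ell_i+5P+\tfrac52(v_i-v_{i+2})^2.$$

Since $\ell_i^2\le14P/3$, completing the square shows that $F_i$ is positive definite. Also

$$\nabla_iF_i=23.5\,v_i-12.5\,v_{i+1}-12.5\,v_{i+2}.\tag{5}$$

Let $\lambda>1$ solve $\lambda-1=\gamma(12.5\lambda^{-10}-11)$. Such a root exists, and it satisfies $\lambda^{-10}>0.88$.

Consider the trajectory $v_j(l)=\lambda^l$, taking its values for $l\le0$ as the initial state. The box spanned by agent $i$'s last two copies is $\lambda^lX_i$, where $X_i$ consists of the points

$$(v_i,v_{i+1},v_{i+2})=(1-a,\,1-y,\,1-b)$$

with $a,b\in[0,1-\lambda^{-1}]$ and $y\in[1-\lambda^{-10},1-\lambda^{-11}]$.

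Since $1-\lambda^{-10}\ge8.8(1-\lambda^{-1})$, these points satisfy $a,b\le y/8$, $y<0.14$ and $\sigma>2$. The differences

$$\ell_i-\ell_{i+1}=y+4a-5b,\qquad \ell_i-\ell_{i+2}=5y-a-4b$$

are both at least $3y/8$. Hence $F_i-F_j\ge3y/4-5y^2/2>0$ on $X_i$ for $j\ne i$.

Let $Z_1,Z_2,Z_3$ be independent, with mean one and a smooth density supported in $[1-\epsilon,1+\epsilon]$. Set $J_0=\mathbb E\max_iZ_iF_i$. This function is strongly convex, homogeneous of degree two and smooth away from the origin, so its Hessian is bounded. For small $\epsilon$ it equals $F_i$ near the compact set $X_i$. By homogeneity, it equals $F_i$ within a fixed distance of every $\lambda^lX_i$, $l\ge0$.

Convolve $J_0$ with a sufficiently narrow smooth symmetric kernel to obtain $J$. Near each box, $J$ differs from $F_i$ by a constant. By (5) and the choice of $\lambda$, the trajectory obeys the iteration and has the stated measurements. ∎

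The measurements do not depend on $\gamma$. Given any $\beta>0$, one may therefore insert them in (1) and apply Theorem 2 to the resulting step size. The normalisation in [1] contacts the most strongly coupled partner at every tick, and here both partners are equally coupled. Hence the complete algorithm of [1] diverges. Running maxima or means of the estimates change nothing.

The missed curvature lies between an agent's copy and the true team decision. A safe measurement should cross that gap.

## IV. Coupling Estimation by Audits

*Assumption 4 (Shared Information):* The agents know $\mathbf v(0)$, $D$ and the tick number. A shared seed provides independent uniform variables $\theta_l,\xi_l\in[0,1]$.

The parameters are a traffic level $\eta>0$, a maximum step length $\rho\in(0,1]$ and an integer $H\ge1$, the longest permitted silence. Put

$$B=H+D+1,\qquad L=2D+2.$$

### A. Local Decision Refinement

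Stationarity is measured, as in [15], by

$$\chi_i(\mathbf x,\mathbf g)=\max\{-\mathbf g^T\mathbf e:\ \|\mathbf e\|\le1,\ \mathbf x+\mathbf e\in\mathcal V_i\}.$$

This vanishes exactly when the first order optimality condition holds. Without constraints it equals $\|\mathbf g\|$.

For $l\in T_i^U$, let $G_i(l)=\chi_i(\mathbf v_i(l),\mathbf g_i(l))$, attained at $\mathbf e_i(l)$. At other ticks both are zero. With a step length $r_i(l)\in[0,\rho]$ defined below, set

$$\mathbf v_i(l+1)=\mathbf v_i(l)+r_i(l)\mathbf e_i(l),\qquad \mathbf y_i(l)=\mathbf v_i(l)+\theta_lr_i(l)\mathbf e_i(l).\tag{6}$$

Thus $\mathbf y(l)$ is a random point on the step the whole team actually takes.

### B. Audits

Each link has a rate $c_{ij}(l)=c_{ji}(l)$. Agent $i$ lists itself first and then the others by decreasing rate, breaking ties by index. Starting from ${}^i\mathbf v(l)$, replace the blocks in this order by those of $\mathbf y(l)$. If replacing block $j$ changes $\mathbf z$ to $\mathbf z'$, define

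$$\kappa_{ij}(l)=\frac{\|\nabla_iJ(\mathbf z')-\nabla_iJ(\mathbf z)\|}{\|\mathbf z'-\mathbf z\|},\qquad q_{ij}(l)=\big(a_{ij}(l)+\theta_l\big)\kappa_{ij}(l).\tag{7}$$

Both are zero if $\mathbf z'=\mathbf z$ or $l\notin T_i^U$.

These quantities are defined for all $j$, but only some are computed. A link is *audited* at tick $l$ if $\xi_l\le c_{ij}(l)$, and its two agents then exchange their blocks of $\mathbf y(l)$. The audited partners form an initial segment of each list, so (7) can be evaluated for all of them.

Let $I_{ii}=1$. For $j\ne i$, let $I_{ij}(l)=1/\min\{1,c_{ij}(l)\}$ if the link is audited, and zero otherwise. Define

$$\tilde K_{ij}=I_{ij}\max\{\kappa_{ij},\kappa_{ji}\},\qquad \tilde w_i=\sum_{j=1}^pI_{ij}(q_{ij}+q_{ji}).\tag{8}$$

After the agents exchange their results, the values for tick $l$ are available by tick $l+L$.

### C. Dynamic Communication Rates and Step Lengths

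The rates follow the square root policy of [1], applied to a running mean:

$$c_{ij}(l)=\frac1H+\eta\Big(\frac1{l+1}\sum_{k\le l-L}\tilde K_{ij}(k)\Big)^{1/2}.\tag{9}$$

The step length is accumulated gradient divided by accumulated coupling:

$$r_i(l)=\min\Big\{\rho,\ \frac{\sum_{k\le l}G_i(k)}{S_i(l)}\Big\},\qquad S_i(l)=1+2\sum_{k\le l-L}\tilde w_i(k).\tag{10}$$

Terms with negative time index are zero. Both rates and step lengths can rise and fall, and no update waits for an audit.

> **Fig. 1.** Algorithm for agent $i$ at tick $l$.
>
> 1. Compute the rates (9).
> 2. Send $\mathbf v_i(l)$ to $j$ if at least $1/c_{ij}(l)$ ticks have passed since the last such transmission. Tick 0 counts as a transmission.
> 3. Update using (6) and (10).
> 4. Send $\mathbf y_i(l)$ on each audited link.
> 5. For any audit whose blocks have now all arrived, evaluate (7) for $i$ and for each audited partner $j$. Send $(\kappa_{ij},q_{ij})$ to that partner.

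An update costs two gradient evaluations, plus one per audited link.

### D. Convergence Results

Define the local coupling along the algorithm's trajectory, and its mean, by

$$K_{ij}(l)=\sup\big\{\|\nabla_{ij}^2J(\mathbf z)\|:\ \mathbf z\in\mathcal V,\ \max_k\|\mathbf z_k-\mathbf v_k(l)\|\le B\rho\big\},$$

$$\bar K_{ij}=\frac1T\,\mathbb E\sum_{l<T}K_{ij}(l).$$

The counterpart of (2) is

$$\bar W_i=\bar K_{ii}+\sum_{j\ne i}\Big[\bar K_{ij}(1+D_{ij}+D_{ji})+\frac4\eta\sqrt{\bar K_{ij}}\Big].\tag{11}$$

Progress is measured with the true gradient:

$$\bar\chi_i=\frac1T\,\mathbb E\sum_{l<T,\ l\in T_i^U}\chi_i\big(\mathbf y_i(l),\nabla_iJ(\mathbf y(l))\big).$$

*Theorem 3 (Mean Coupling):* Under Assumptions 1–4, for all parameters, all $T\ge1$ and all $u_1,\dots,u_p\in[0,\rho]$, the algorithm of Fig. 1 satisfies

$$\sum_i\big(4u_i\bar\chi_i-9u_i^2\bar W_i\big)\le\frac{8(\Delta+E)}T,\tag{12}$$

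where, with $K_i=\sum_jK_{ij}$,

$$E=\rho^2\sum_i\Big[1+LB^2K_i\big(8+6\log(1+4TB^2K_i)\big)\Big].$$

The expected number of messages from $i$ to $j$ is at most

$$6\eta T\sqrt{\bar K_{ij}}+3T/H.\tag{13}$$

Each message carries a time stamp and either one decision or two scalars.

In the corollaries, $O(\cdot)$ may depend on $p$, $D$, $\Delta$, the $K_{ij}$ and, in Corollary 2, the diameter bounds.

*Corollary 1 (Stationarity):* Under Assumptions 1–4, with $\varepsilon=(\Delta+E)/(\rho^2T)$,

$$\sum_i\frac{\bar\chi_i^{\,2}}{\bar W_i+\varepsilon}\le\frac{18(\Delta+E)}T.\tag{14}$$

For a given horizon $T\ge2$, take $\rho=\log T/\sqrt T$ and $H=\lceil\sqrt T/\log^2T\rceil$. Then $E$, $\varepsilon$ and the radius $B\rho$ are all $O(1/\log T)$, and the last term of (13) is at most $3\sqrt T\log^2T$.

Bound (14) has the form of (3), with the square of a mean in place of a mean square. The global couplings survive only in terms that tend to zero. Its order cannot be improved in general: even for one agent, randomised gradient methods need order $K_{11}\Delta/\epsilon^2$ evaluations to reach gradient norm $\epsilon$ in high dimension [16].

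For convex problems the algorithm is run in stages. Let $\Lambda_i\ge1$ bound the diameter of $\mathcal V_i$, and let $\Lambda=\max_i\Lambda_i$ be known. Stage $k=1,\dots,n$ uses

$$T_k=2^k\lceil16\Lambda\rceil,\qquad \rho_k=16\Lambda/T_k,\qquad H_k=\lceil\sqrt{T_k}/\log T_k\rceil.$$

Its output is $\mathbf y(l)$ at an independent, uniformly chosen tick. The agents pause for $D+1$ ticks to exchange this point, and start the next stage afresh from it.

*Corollary 2 (Convex Objectives):* Suppose also that $J$ is convex, the diameters are bounded as above, and all agents update at every tick of each stage. Let $\bar K_{ij}$ be averaged over all $T=\sum_kT_k$ ticks. The final output $\mathbf y$ satisfies

$$\mathbb EJ(\mathbf y)-\min_{\mathcal V}J\le\frac{144}T\sum_i\Lambda_i^2\bar W_i+O\Big(\frac1{T\log T}\Big).$$

The expected number of messages from $i$ to $j$ is at most $6\eta T\sqrt{\bar K_{ij}}+O(\sqrt T\log T)$.

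These results make precise the sparse communication observed in the search simulations of [1]. If two agents are locally coupled for an expected fraction $f$ of the ticks, then $\bar K_{ij}\le fK_{ij}$. If they are never locally coupled, they exchange only about $\sqrt T$ messages, however large $K_{ij}$ is.

## V. Convergence Analysis

Let $\mathcal F_l$ be generated by $\theta_k,\xi_k$ for $k<l$. The rates, ages, step lengths and local couplings at tick $l$ are $\mathcal F_l$-measurable, as is $\mathbf v(l+1)$. The quantities (7) do not depend on $\xi_l$, and

$$\mathbb E[I_{ij}(l)\mid\mathcal F_l,\theta_l]=1,\qquad I_{ij}(l)\le H.\tag{15}$$

Every segment used in (7) lies in the neighbourhood defining $K_{ij}(l)$. Hence $\kappa_{ij}(l)\le K_{ij}(l)=K_{ji}(l)$. Step 2 of Fig. 1 gives, for $j\ne i$,

$$a_{ij}(l)\le D_{ji}+\frac1{c_{ij}\big((l-D_{ji})_+\big)}\le B-1.\tag{16}$$

Put $w_i=\sum_j(q_{ij}+q_{ji})$. By (15), $\tilde w_i$ is conditionally unbiased for $w_i$. Moreover,

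$$w_i\le2BK_i,\qquad \tilde w_i\le2B^2K_i.\tag{17}$$

Let $\bar r_i(l)$ be the largest $r_i(k)$ with $k\ge0$ and $l-B<k\le l$. Sums over $l$ run from $0$ to $T-1$.

### A. Accounting for Each Step

*Lemma 1 (Descent):* $\ \mathbb E\sum_{l,i}\big(r_iG_i-\tfrac12w_i\bar r_i^2\big)\le\Delta$.

*Proof:* By (6) and (16), $\|\mathbf y_j-{}^i\mathbf v_j\|\le(a_{ij}+\theta_l)\bar r_j$. Telescoping (7) therefore gives, for $l\in T_i^U$,

$$\|\nabla_iJ(\mathbf y)-\mathbf g_i\|\le\sum_jq_{ij}\bar r_j.\tag{18}$$

Integrating over $\theta_l$,

$$J(\mathbf v(l+1))-J(\mathbf v(l))=\mathbb E\Big[\sum_ir_i\mathbf e_i^T\nabla_iJ(\mathbf y)\ \Big|\ \mathcal F_l\Big].$$

By (18), the sum is at most $-\sum_ir_iG_i+\sum_{i,j}q_{ij}\bar r_i\bar r_j$. The last term is at most $\frac12\sum_iw_i\bar r_i^2$. Sum over $l$ and take expectations. ∎

### B. Learning from Late Audits

*Lemma 2 (Step Lengths):* For every $i$ and $u\in[0,\rho]$,

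$$\mathbb E\sum_l\big(r_iG_i-w_i\bar r_i^2\big)\ge u\,\mathbb E\sum_lG_i-u^2\Big(\frac12+\mathbb E\sum_lw_i\Big)-E_i,$$

where $E_i=3LB^2K_i\rho^2\big(1+2\log(1+4TB^2K_i)\big)$.

*Proof:* Drop the index $i$ from the sequences. The step length $r(l)$ maximises

$$\Phi_l(x)=x\sum_{k\le l}G(k)-\tfrac12x^2S(l)$$

over $[0,\rho]$. Thus

$$r(l)G(l)-\tilde w(l-L)r(l)^2=\Phi_l(r(l))-\Phi_{l-1}(r(l))\ge\max\Phi_l-\max\Phi_{l-1}.$$

Since $\max\Phi_{-1}=0$, summing gives

$$\sum_l\big[r(l)G(l)-\tilde w(l-L)r(l)^2\big]\ge\Phi_{T-1}(u).\tag{19}$$

It remains to move each charge back to the steps that caused it. For this purpose set $r(k)=0$ for $k\ge T$, and let $d(k)=(r(k-1)^2-r(k)^2)_+$ for $k\ge1$.

For $1\le k<T$, (10) implies $r(k)\ge r(k-1)S(k-1)/S(k)$. Hence $d(k)\le2\rho^2\log(S(k)/S(k-1))$. Also $d(T)\le\rho^2$. By (17),

$$\sum_kd(k)\le V:=\rho^2\big(1+2\log(1+4TB^2K_i)\big).$$

Now

$$\bar r(l)^2\le r(l)^2+\sum_{l-B<k\le l}d(k),\qquad r(l)^2\le r(l+L)^2+\sum_{l<k\le l+L}d(k).$$

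Apply the first inequality, then (15), then the second inequality, using (17) for the extra terms:

$$\begin{aligned}\mathbb E\sum_lw\bar r^2&\le\mathbb E\sum_l\tilde w(l)r(l)^2+2B^2K_iV\\&\le\mathbb E\sum_l\tilde w(l-L)r(l)^2+2(1+L)B^2K_iV.\end{aligned}$$

As $L\ge2$, the last term is at most $E_i$. Combine this with (19) and $\mathbb ES(T-1)\le1+2\,\mathbb E\sum_lw$. ∎

### C. The Cost of Silence

*Lemma 3 (Communication):* The message bound (13) holds, and

$$\mathbb E\sum_lw_i\le T\bar W_i+4LH^2K_i.$$

*Proof:* Fix $j\ne i$. Put $\Sigma(l)=\sum_{k\le l}\tilde K_{ij}(k)$ and $\Sigma=\Sigma(T-1)$. By (15), $\mathbb E\Sigma\le T\bar K_{ij}$.

The rate appearing in (16) omits at most $L+D\le2L$ terms of $\Sigma(l)$, each at most $HK_{ij}$. Its reciprocal is therefore at most $\phi(\Sigma(l))$, where

$$\phi(s)=\Big(\frac1H+\eta\sqrt{(s-U)_+/T}\Big)^{-1},\qquad U=2LHK_{ij}.$$

That rate is $\mathcal F_l$-measurable and $\phi$ is nonincreasing. By (15) and Jensen's inequality,

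$$\begin{aligned}\mathbb E\sum_l\frac{\kappa_{ij}(l)}{c_{ij}((l-D_{ji})_+)}&\le\mathbb E\sum_l\tilde K_{ij}(l)\,\phi(\Sigma(l))\le\mathbb E\int_0^\Sigma\phi(s)\,ds\\&\le HU+\frac{2T}\eta\sqrt{\bar K_{ij}}.\end{aligned}$$

By (16), the remaining part of $q_{ij}(l)$ is at most $(D_{ji}+\theta_l)K_{ij}(l)$. Its expected sum is $T(D_{ji}+\frac12)\bar K_{ij}$. The same bounds hold for $q_{ji}$, and $\mathbb E\sum_l2q_{ii}\le T\bar K_{ii}$. Adding them proves the bound on $w_i$.

For the messages, note that $c_{ij}(l)\le c^+(l):=1/H+\eta\sqrt{\Sigma/(l+1)}$, which is nonincreasing in $l$. If step 2 transmits at consecutive times $l'<l$, then $\sum_{l'<k\le l}c^+(k)\ge1$. So step 2 sends at most $\sum_lc^+(l)$ messages.

Each audit causes two messages from $i$ to $j$, and has conditional probability at most $c_{ij}(l)$. Since $\mathbb E\sum_lc^+(l)\le T/H+2\eta T\sqrt{\bar K_{ij}}$, (13) follows. ∎

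### D. Proofs of the Main Results

*Proof of Theorem 3:* Let $l\in T_i^U$. If $\mathbf e'$ is admissible in the definition of $\chi_i$ at $\mathbf y_i$, then $(\mathbf e'+\theta_lr_i\mathbf e_i)/2$ is admissible at $\mathbf v_i$. Since $-\mathbf g_i^T\mathbf e_i\ge0$, this gives $\chi_i(\mathbf y_i,\mathbf g_i)\le2G_i$.

The function $\chi_i$ is 1-Lipschitz in its second argument. By (18),

$$\tfrac12u_i\,\chi_i\big(\mathbf y_i,\nabla_iJ(\mathbf y)\big)\le u_iG_i+\sum_jq_{ij}\Big(\frac{u_i^2}8+\frac{\bar r_j^2}2\Big).$$

Summing gives

$$\frac T2\sum_iu_i\bar\chi_i\le\mathbb E\sum_{l,i}\Big(u_iG_i+\frac12w_i\bar r_i^2+\frac18u_i^2w_i\Big).$$

By Lemmas 1 and 2, the right side is at most

$$\Delta+\sum_i\Big[E_i+\frac{u_i^2}2+\frac98u_i^2\,\mathbb E\sum_lw_i\Big].$$

By Lemma 3, with $u_i\le\rho$ and $H\le B$, this is at most $\Delta+E+\frac98T\sum_iu_i^2\bar W_i$. Multiplying by $8/T$ gives (12). ∎

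*Proof of Corollary 1:* Take $u_i=\min\{\rho,\ 2\bar\chi_i/(9(\bar W_i+\varepsilon))\}$. Each term of (12) is then at least $2u_i\bar\chi_i$, so $\sum_iu_i\bar\chi_i\le4\rho^2\varepsilon$. If some $u_i=\rho$, its term alone is at least $4.5\rho^2\varepsilon$, which is impossible. Substituting the other value of $u_i$ gives (14). The stated orders follow from the formula for $E$. ∎

*Proof of Corollary 2:* Convexity gives

$$J(\mathbf y)-\min J\le\sum_i\Lambda_i\,\chi_i\big(\mathbf y_i,\nabla_iJ(\mathbf y)\big).$$

Let $\delta_k$ be the expected gap after stage $k$, and let $A_k=\sum_i\Lambda_i^2\bar W_i$ for that stage. Apply (12) with $u_i=16\Lambda_i/T_k$, conditionally on the starting point of the stage. Since (11) is concave in the mean couplings, taking expectations gives

$$\delta_k\le\frac{\delta_{k-1}}8+\frac{36A_k}{T_k}+O\Big(\frac1{T_k\log T_k}\Big).$$

Unroll this recursion, using $8^{k-n}/T_k\le T_k/T_n^2\le4T_k/T^2$:

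$$\delta_n\le\frac{144}{T^2}\sum_kT_kA_k+O\Big(\frac1{T\log T}\Big).$$

Concavity again gives $\sum_kT_kA_k\le T\sum_i\Lambda_i^2\bar W_i$. Summing (13) over the stages in the same way, and adding one message per restart, gives the traffic bound. ∎

## VI. Conclusion

Coupling can be measured online, but the choice of measurement matters. Differences between successive messages can stay constant while a strongly convex team diverges. Random audits of the gap between each agent's copy and the true decision are enough to set both step lengths and communication rates. Under Assumptions 1–4, the leading terms of the resulting guarantees depend only on the mean coupling along the trajectory.

Unlike the method of [1], the algorithm uses a shared counter and seed. Whether these can be removed, and whether roughly $\sqrt T$ messages on an uncoupled link are necessary, are not settled here.
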